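# The Optimal Rate of Distributed Stochastic Optimization with Exact Utility Values and Finitely Many Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network with a fixed number of nodes that maximize their average total utility by exchanging only numerical utility values. The utilities depend on a hidden i.i.d. environment state. For this problem, Li and Assaad obtained a mean squared error of order $k^{-1/2}$ after $k$ timeslots. We determine how far this rate can be improved when the state takes at most $m$ values and the utilities are observed exactly. For bounded Lipschitz local utilities and a smooth strongly concave objective, the minimax error is of order
$$\frac1k+\min\Big\{\Big(\frac{m}{k\ln k}\Big)^2,\ \frac1{\sqrt k}\Big\}.$$
It is attained by a distributed algorithm that knows neither $m$ nor the law of the state and needs no additional messages. The lower bound also applies to centralized algorithms. Under the same assumptions, we find the optimal rate when nodes are told which timeslots share a state, and we show that the minimax regret with hidden states is of order $\ln T+\min\{\sqrt T,(m/\ln m)^{2/3}\}$.

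## I. Introduction

In many networks, the utility of a node depends on the actions of all nodes and on a random environment, such as a matrix of channel gains. A node can often measure its utility although it knows neither the environment nor a formula for the utility. Li and Assaad [1] showed that exchanging these measurements suffices to maximize the average total utility. Their stochastic perturbation algorithm (DOSP) has mean squared error $O(k^{-1/2})$ after $k$ timeslots for a smooth strongly concave objective. A stochastic gradient method achieves $O(1/k)$, but requires much more signaling.

The obstacle to the faster rate is that the environment changes between measurements. The difference of two measurements therefore mixes the effect of the action with that of the state. Under Gaussian measurement noise the exponent $1/2$ cannot be improved [4]–[6]. However, the model of [1] distinguishes the environment state from measurement noise, and channels are commonly modeled with finitely many states. A state then comes back, even though the nodes can neither choose it nor see it.

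This paper determines what can be gained from these repetitions. We assume i.i.d. states, exact observations, bounded Lipschitz local utilities, and a smooth strongly concave objective whose maximizer is a stationary point. Constants may depend on the number of nodes. Our results are as follows.

*i)* With at most $m$ states, the optimal error has three regimes (Theorem 3).

| Number of states | Optimal mean squared error |
|---|---|
| $2\le m\le \sqrt k\,\ln k$ | $1/k$ |
| $\sqrt k\,\ln k\le m\le k^{3/4}\ln k$ | $(m/(k\ln k))^2$ |
| $m\ge k^{3/4}\ln k$ | $1/\sqrt k$ |

In the first regime, utility values give the rate of the gradient method. In the last, no algorithm improves on the rate of [1], even without measurement noise.

*ii)* One algorithm attains all three rates without knowing $m$. Its guarantee holds for every state law and is never worse than $O(k^{-1/2})$ (Theorem 1). It extends to randomly missing utility reports (Theorem 2).

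*iii)* Telling the nodes which timeslots share a state improves the order of the error exactly when $k^{2/3}(\ln k)^{4/3}\ll m\ll k$ (Theorem 4).

*iv)* The threshold $m\asymp\sqrt k\ln k$ for the rate $1/k$ is unchanged if the global utility is smooth and strongly concave in every state (Theorem 5). We also find the minimax regret, which is logarithmic in the horizon for fixed $m$ (Theorem 6).

Section II reviews earlier work, Section III states the model, and Section IV gives an example. Sections V and VI present the algorithm with complete and incomplete information. Section VII establishes its optimality, and Section VIII concludes. Proofs are in the Appendix.

## II. Related Work

Simultaneous perturbation methods were introduced by Spall [2], [3], and were adapted to cooperating nodes in [1], [10]. With one noisy value per query, the optimal error for smooth strongly concave objectives is of order $k^{-1/2}$ [4]–[6]. These lower bounds use continuously distributed noise, so they do not apply to exact observations of finitely many states.

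If two actions can be evaluated under the same state, then logarithmic regret is possible for strongly concave problems [7]; see also [8]. Recent work on Markovian noise keeps this distinction between one-point and two-point feedback [9]. We use one-point feedback throughout, and show that the number of states governs the transition between the two rates. Residual feedback [11] subtracts the previous observation from the current one. We subtract an observation from the same state, which first has to be identified.

The closest work in optimization is that of Arjevani, Daniely, Jegelka and Lin [12], who minimize a finite sum without access to the indices by counting repeated oracle answers. Their oracles return gradients or entire functions, and their state probabilities are multiples of a known unit. Here the oracle returns only values, and the probabilities are arbitrary.

Our logarithmic factor comes from techniques for discrete distributions with large support [13]–[15]. We borrow Poisson sampling, Chebyshev weights and moment-matching priors from this literature. Chebyshev weights were applied to off-policy evaluation in [16]. The closest statistical result is due to Zeng, Balakrishnan, Han and Kennedy [17]. For a treatment effect with $m$ strata and $k$ samples, they prove a lower bound of order $1/k+(m/(k\ln k))^2$ and an upper bound without the logarithm. In their problem the strata are observed and the data are collected passively.

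Our upper bound must work with hidden states, and our lower bound must hold against adaptively chosen actions. These differences require new arguments and produce the regimes $k^{-1/2}$ and $\sqrt m/k$ below. To our knowledge, the dependence of the optimal derivative-free rate on the number of states had not been determined.

## III. System Model

Vectors are in boldface and $\|\cdot\|$ is the Euclidean norm. We write $F_i'$ and $F''_{i,j}$ for partial derivatives. The positive constants $c,C$ may change from line to line and depend only on the parameters $N,L,\alpha_1,\alpha_2$ below. The symbol $\asymp$ denotes equality up to such constants.

### A. Problem formulation

Let $\mathcal N=\{1,\dots,N\}$ be the set of nodes and let $\mathcal A=[-1,1]^N$. At timeslot $k$, node $i$ performs an action $\widehat a_{i,k}\in[-1,1]$. The states $S_1,S_2,\dots$ are i.i.d. and are not observed. Node $i$ measures $u_i(\widehat{\boldsymbol a}_k,S_k)$ and reports this number to the others. Nothing else is exchanged. The goal is to maximize
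$$F(\boldsymbol a)=\mathbb E f(\boldsymbol a,S),\qquad f(\boldsymbol a,S)=\sum_{i\in\mathcal N}u_i(\boldsymbol a,S).$$

With $\boldsymbol a^*$ denoting the maximizer, the error is
$$D_k=\mathbb E\|\widehat{\boldsymbol a}_k-\boldsymbol a^*\|^2 .$$
Thus our upper bounds concern the action actually performed, including its perturbation. Our lower bounds hold for any estimate computed from the data of all nodes.

### B. Basic assumptions

- *A1 (objective).* $F$ is twice continuously differentiable, with $|F''_{i,j}|\le\alpha_1$. There is $\boldsymbol a^*\in\mathcal A$ such that $\nabla F(\boldsymbol a^*)=\boldsymbol 0$ and
$$(\boldsymbol a-\boldsymbol a^*)^T\nabla F(\boldsymbol a)\le-\alpha_2\|\boldsymbol a-\boldsymbol a^*\|^2\quad\text{for all }\boldsymbol a\in\mathcal A .$$
- *A2 (local utilities).* For every node $i$ and state $s$, the function $u_i(\cdot,s)$ is $L$-Lipschitz and bounded by $L$ in absolute value.
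- *A3 (observations).* Utility values are measured and reported exactly.

The nodes know $N$ and the positive constants $L,\alpha_1,\alpha_2$. We put $G=NL$.

A1 contains the smoothness and strong concavity conditions used for the rate analysis in [1]. A2 is a uniform version of the condition placed there on the local utilities. A3 is the main additional restriction. Bounded i.i.d. measurement noise can be included in the state, but it then counts toward the number of states.

Let $\pi(s)=\mathbb P(S=s)$. For real $x\ge3$, with $1/0=\infty$, define
$$\mu_x=\mathbb E\min\Big\{1,\frac1{\pi(S)\,x\ln x}\Big\},\qquad e_x=x^{-1/2}+\min\{\mu_x,\,x^{-1/4}\}.\tag{1}$$
Up to constants, $\mu_x$ is the expected fraction of the first $x\ln x$ timeslots that bring a new state. With at most $m$ states,
$$\mu_x\le \frac{m}{x\ln x}.\tag{2}$$

## IV. Motivating Example

Consider the second power control example of [1], in which link $i$ transmits with power $e^{a_i}$ and
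$$u_i(\boldsymbol a,S)=\omega\ln\frac{s_{ii}e^{a_i}}{\sigma^2+\sum_{j\ne i}s_{ji}e^{a_j}}-\kappa e^{a_i}.$$
Suppose each gain $s_{ij}$ takes one of $b$ positive values. Then $m=b^{N^2}$, which is large even for a small network.

While the powers are held fixed, the global utility takes at most $m$ values, and a node can list those that it sees. Suppose the node then changes its power by an amount much smaller than the gaps in this list. When a listed value returns, slightly displaced, the node recognizes it and obtains a difference quotient that is unaffected by the change of state.

States missing from the list cause a bias, which can be of order $m/n$ for a list of $n$ observations. We reduce this bias to $m/(n\ln n)$ by reweighting the rarely seen values. Section VII shows that this is the best possible gain until ordinary finite differences become preferable.

## V. Distributed Optimization Algorithm Using Value Matching

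### A. Algorithm

For a sample size $n\ge3$, let $d$ be the largest odd integer with $6^d\le6n^{1/8}$. Let $T_d$ be the Chebyshev polynomial of degree $d$, and define weights $r(j)$ by
$$P(x)=\frac{2}{dx}\Big(1-T_d\Big(1-\frac{x}{2d}\Big)\Big)=\sum_{j\ge0}r(j)\frac{x^j}{j!}.\tag{3}$$

In Algorithm 1, node $i$ estimates $F_i'(\boldsymbol a)$ while every other node $j$ holds the action $a_j$. An *observation* is the sum of the reported utilities. The $\Phi_t$ are independent uniform signs generated by node $i$.

**Algorithm 1: Derivative estimation by node $i$, with sample size $n$**

1. Perform $\bar a=(1-n^{-1/2})a_i$ for $n$ timeslots and list the observations $Y_1,\dots,Y_n$. Let $\nu(y)$ be the number of occurrences of $y$ in the list. Let $\Delta$ be the smallest distance between distinct listed values, with $\Delta=\infty$ if there is only one value.
2. Perform $\bar a$ for $n$ more timeslots, observe $Y'_1,\dots,Y'_n$, and compute $\widehat\mu=\frac1n\sum_t r(\nu(Y'_t))$.
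3. If $\widehat\mu\le n^{-1/4}$, set $\gamma=\min\{n^{-1/2},\Delta/(3G)\}$. For $t=1,\dots,n$, perform $\bar a+\gamma\Phi_t$ and observe $y_t$. If a listed value $v$ satisfies $|y_t-v|\le G\gamma$, set $z_t=(1-r(\nu(v)))(y_t-v)$. Otherwise set $z_t=0$.
4. If $\widehat\mu>n^{-1/4}$, set $\gamma=n^{-1/4}$. For $t=1,\dots,n$, perform $(1-\gamma)a_i+\gamma\Phi_t$ and let $z_t$ be the observation.
5. Return $\widehat g_i=\frac1{n\gamma}\sum_{t=1}^n\Phi_tz_t$.

All these actions are feasible. The value $v$ in step 3 is unique because $2G\gamma<\Delta$. Step 4 is the usual one-measurement estimator, as in [1], [3]. Step 2 estimates a bound on the bias of step 3, which is why $m$ need not be known.

Put
$$\beta=\frac{\alpha_2}{(N\alpha_1)^2},\qquad \lambda=1-\frac{\alpha_2^2}{2(N\alpha_1)^2},\qquad n_j=\lceil3\lambda^{-j/4}\rceil .$$

**Algorithm 2: Optimization by value matching**

1. Start from $\boldsymbol a_0=\boldsymbol 0$ and $j=0$.
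2. In epoch $j$, the nodes take turns running Algorithm 1 at $\boldsymbol a_j$ with sample size $n_j$.
3. Each node sets $a_{i,j+1}$ to the projection of $a_{i,j}+\beta\widehat g_i$ onto $[-1,1]$.
4. Increase $j$ by one and return to step 2.

### B. Convergence results

We first describe the weights. The function $\bar r(x)=e^{-x}P(x)$ is the expectation of $r$ at a Poisson count of mean $x$.

**Lemma 1.** *We have $r(0)=1$, $r(j)=0$ for $j\ge d$, and $|r(j)|\le6^d$ for all $j$. For every $x\ge0$,*
$$0\le\bar r(x)\le\min\Big\{1,\frac{116}{x\ln n}\Big\}.$$

*Proof:* See Appendix A.

**Lemma 2.** *Under A1–A3, for every state law and every $\boldsymbol a\in\mathcal A$, Algorithm 1 satisfies*
$$\mathbb E(\widehat g_i-F_i'(\boldsymbol a))^2\le Ce_n^2.$$
*In each of its timeslots, the action $\widehat a_i$ of node $i$ satisfies $\mathbb E(\widehat a_i-a_i)^2\le Ce_n^2$.*

*Proof:* See Appendix B.

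**Theorem 1.** *Under A1–A3, for every state law and every $k\ge3$, Algorithm 2 satisfies*
$$D_k\le C\Big(\frac1k+\min\Big\{\mu_k^2,\frac1{\sqrt k}\Big\}\Big).$$

*Proof:* See Appendix C.

**Remark 1.** The perturbation in step 3 is smaller than the smallest observed gap. The improvement therefore relies on A3, and we make no claim for a fixed measurement precision. For a state law without atoms, $\mu_k=1$ and Theorem 1 gives the rate of [1].

## VI. Algorithm with Incomplete Information of Utilities

We now use the model of missing reports from [1].

- *A4 (reports).* Each report reaches each other node with a known probability $p\in(0,1]$, independently of everything else.

During its turn, node $i$ draws a uniform index $j\in\mathcal N$ in every timeslot. If $j\ne i$ and the report of $j$ arrives, it uses $Nu_j$ as its observation. If $j=i$, it uses $Nu_i$ with probability $p$. Otherwise the timeslot gives no observation.

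Each block of $n$ timeslots in Algorithm 1 is lengthened to $\lceil2n/p\rceil$ timeslots, and its first $n$ observations are used. If there are fewer than $n$, the node performs $\bar a$ for the rest of its turn and returns $\widehat g_i=0$.

**Theorem 2.** *Under A1–A4, for every state law and $pk\ge3$, the modified algorithm satisfies $D_k\le Ce_{pk}^2$, with $C$ independent of $p$.*

*Proof:* See Appendix D.

For fixed $p$, this matches the lower bound of Theorem 3 in both $k$ and $m$. We do not claim that the dependence on $p$ is optimal.

## VII. Optimal Convergence Rate

In this section all reports arrive. We assume $\min\{L,\alpha_1\}\ge3\alpha_2$, so that the class of problems is not degenerate. Let $\mathcal P_m$ be the class of problems that satisfy A1–A3 and have at most $m$ states. Define
$$D^*(k,m)=\inf_{\text{algorithms}}\ \sup_{\mathcal P_m}D_k .$$

We also consider a *labeled* model. At the start of each timeslot, the nodes are told which earlier timeslots had the same state as the current one. We denote its minimax error by $D^{\rm lab}(k,m)$.

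### A. General analysis

In the hard problems, each rare state contributes a slope of sign $g$ and has a probability proportional to a weight $x$. The following law makes the average slope nonzero, while states seen more than once reveal almost nothing about its sign.

**Lemma 3.** *Let $k\ge3$, $J=\lceil3\ln k\rceil$ and $0<\epsilon\le1/(76J)$. There is a random pair $(x,g)\in(0,J]\times\{-1,1\}$ with*
$$\mathbb E[gx]=\epsilon,\qquad \mathbb Ex\le2,\qquad q:=\mathbb E[xe^{-x}]\ge\frac1{2e},$$
*for which the numbers $\epsilon_j=\mathbb E[ge^{-x}x^j/j!]$ satisfy*
$$|\epsilon_1-\epsilon|+\sum_{j\ge2}|\epsilon_j|\le k^{-2}.\tag{4}$$

*Proof:* See Appendix E.

States seen only once could still reveal the sign through a large perturbation. To limit this, we make their utilities saturate at two levels, and place two frequent states at exactly those levels. Between the levels, the law of such an observation does not depend on the sign. The remaining signal is a small change in the frequencies of the two levels, which the frequent states mask.

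**Lemma 4.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $m\ge\sqrt k$, $M=\min\{m,k\}/4$ and $J=\lceil 3\ln k\rceil$. Put $K=k$ in the hidden-state model and $K=k^2/M$ in the labeled model. Suppose $\delta,\zeta,h\in(0,1]$ satisfy*
$$\sqrt M\,k^{-7/8}\le\delta\le\frac{M}{76Jk},\qquad \delta\zeta\le h,\qquad \zeta h\le\frac12,\qquad \delta\zeta h\le\frac1{16\sqrt K}.\tag{5}$$
*Then every algorithm has $D_k\ge c\,\delta^2\zeta^2$ on some problem in $\mathcal P_m$. If $\zeta\le h$, this problem also satisfies*
$$-3\alpha_2\mathbf I\preceq\nabla^2f(\boldsymbol a,s)\preceq-\alpha_2\mathbf I\quad\text{for all }\boldsymbol a\text{ and }s.\tag{6}$$

*Proof:* See Appendix F.

**Theorem 3.** *For all $k\ge3$ and $m\ge2$,*
$$D^*(k,m)\asymp\frac1k+\min\Big\{\Big(\frac m{k\ln k}\Big)^2,\ \frac1{\sqrt k}\Big\}.$$
*Algorithm 2 attains this order for all $k$ and $m$ simultaneously. The lower bound also holds for centralized algorithms that know $k$ and $m$.*

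*Proof:* See Appendix G.

### B. Labeled states

With labels, a node can compare two observations of the same state across a large perturbation. This gives a fourth regime.

**Theorem 4.** *For all $k\ge3$ and $m\ge2$, with $m$ known to the nodes,*
$$D^{\rm lab}(k,m)\asymp\frac1k+\min\Big\{\Big(\frac m{k\ln k}\Big)^2,\ \frac{\sqrt m}{k},\ \frac1{\sqrt k}\Big\}.$$

*Proof:* See Appendix G.

For example, when $m\asymp k^{3/4}\ln k$, labels reduce the optimal error from $k^{-1/2}$ to $k^{-5/8}\sqrt{\ln k}$.

### C. A special case

As in [1], A1 requires smoothness and concavity only of the average utility. Requiring them in every state, as holds in the example of Section IV, does not move the first threshold.

**Theorem 5.** *Let $k\ge3$ and $m\ge2$. With hidden states, the minimax error over the problems in $\mathcal P_m$ that satisfy (6) is at least*
$$c\Big(\frac1k+\frac{\min\{m,k\}}{k^{3/2}\ln k}\Big).$$
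*Consequently, it is $O(1/k)$ if and only if $m=O(\sqrt k\ln k)$.*

*Proof:* See Appendix G.

### D. Cumulative loss

The regret $\mathrm{Reg}_T=\sum_{k=1}^T\mathbb E[F(\boldsymbol a^*)-F(\widehat{\boldsymbol a}_k)]$ is the utility that the network loses while learning.

**Theorem 6.** *With hidden states, for all $T\ge3$ and $m\ge2$,*
$$\inf_{\text{algorithms}}\ \sup_{\mathcal P_m}\mathrm{Reg}_T\asymp\ln T+\min\Big\{\sqrt T,\ \Big(\frac m{\ln m}\Big)^{2/3}\Big\},$$
*and Algorithm 2 attains this order.*

*Proof:* See Appendix H.

## VIII. Conclusion

For exact observations and a fixed number of nodes, we have determined the optimal rate for the strongly concave problem of [1] as a function of the number of states. Exchanging utility values gives the rate of stochastic gradients up to about $\sqrt k\ln k$ states. From about $k^{3/4}\ln k$ states onward, the rate of DOSP is optimal.

We have not determined the optimal dependence on $N$, the effect of limited measurement precision, or the exact rate above the first threshold under condition (6).

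## Appendix

### A. Proof of Lemma 1

Since $T_d(1)=1$ and $T_d'(1)=d^2$, the function $P$ is a polynomial of degree $d-1$ with $P(0)=1$. This gives the first two claims.

Write $T_d(1-2u)=\sum_jt_ju^j$. All roots of this polynomial are positive, so its coefficients alternate in sign. Using $T_d(z)\le(2z)^d$ for $z\ge1$, we get $\sum_j|t_j|=T_d(3)\le6^d$. Substituting $u=x/(4d)$ in (3) gives, for $j<d$,
$$|r(j)|=\frac{j!\,|t_{j+1}|}{2d^2(4d)^j}\le6^d .$$

For $0<x\le4d$, the bounds $|T_d|\le1$ and $|T_d'|\le d^2$ on $[-1,1]$ give $0\le P(x)\le\min\{1,4/(dx)\}$. For $x>4d$, since $d$ is odd,
$$0\le1-T_d\Big(1-\frac x{2d}\Big)\le1+(x/d)^d\le2e^x,$$
so $0\le\bar r(x)\le4/(dx)\le1$. Finally, maximality of $d$ gives $6^{d+1}>n^{1/8}$, and hence $d\ge(\ln n)/29$. ∎

### B. Proof of Lemma 2

We regard $f$ and $F$ as functions of the action of node $i$ alone. We use only that $f(\cdot,s)$ is $G$-Lipschitz, that $|f|\le G$, and that its mean $F$ satisfies $|F''|\le\alpha_1$.

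Put $B=6^d\le6n^{1/8}$. We always have $|\widehat g_i|\le Cn^{1/4}$, so we may assume that $n$ exceeds an absolute constant.

Let $S$ be a fresh state, $Y=f(\bar a,S)$, and $w(y)=\mathbb P(Y=y)$. Put $\tau=48\ln n$. Call a value $y$ *rare* if $nw(y)<\tau$, and *frequent* otherwise. Let $\ell=\mathbb P(Y\text{ is rare})$. Since $\pi(S)\le w(Y)$, we have $\ell\le\tau\mu_n\ln n$. Define
$$\xi=B\sqrt{\frac{10\tau\ell\ln n}{n}}+\frac{4B\tau}{n}.$$
Using $\ell\le1$ gives $\xi=O(n^{-3/8}\ln n)$. Using $\ell\le\tau\mu_n\ln n$ gives
$$\xi\le C\sqrt{\mu_n\,n^{-3/4}\ln^4n}+Cn^{-1/2}\le C(\mu_n+n^{-1/2}).$$
Thus
$$\xi\le n^{-1/4}/4\qquad\text{and}\qquad\xi\le Ce_n.\tag{7}$$

For a function $\phi$ of the state with $|\phi|\le1$, define
$$R(\phi)=\mathbb E_S[r(\nu(Y))\phi(S)],\qquad \bar R(\phi)=\mathbb E_S[\bar r(nw(Y))\phi(S)\mathbf 1\{Y\text{ rare}\}].$$
The first quantity depends on the counts in the list. By Lemma 1,
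$$|\bar R(\phi)|\le\bar R(1)\le116\mu_n.\tag{8}$$
In parts 1–4 below, $\gamma=\min\{n^{-1/2},\Delta/(3G)\}$ and
$$\phi_\gamma(s)=\frac{f(\bar a+\gamma,s)-f(\bar a-\gamma,s)}{2G\gamma}\in[-1,1].$$

*1) Concentration of the weights.* We claim that, with probability at least $1-Cn^{-2}$,
$$\nu(y)\ge d\ \text{ for all frequent }y,\qquad |R(\phi)-\bar R(\phi)|\le\xi\ \text{ for }\phi\in\{1,\phi_\gamma\}.\tag{9}$$

First fix $\phi$, and let the length of the list be Poisson with mean $n$. The counts of the atoms of $Y$ are then independent Poisson variables with means $nw(y)$. There are at most $n$ frequent values, and $d\le\tau/2$. By the Chernoff bound, all their counts are at least $d$, except with probability $ne^{-\tau/8}=n^{-5}$. When this holds, they contribute zero to $R(\phi)$.

The non-atomic part contributes equally to $R(\phi)$ and $\bar R(\phi)$, because $r(0)=\bar r(0)=1$. The rare atoms contribute independent terms bounded by $Bw(y)$, and $\sum_{y\text{ rare}}w(y)^2\le\tau\ell/n$. By Hoeffding's inequality, their sum is within $B\sqrt{10\tau\ell\ln n/n}$ of its mean, except with probability $2n^{-5}$.

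The Poisson length equals $n-2$ with probability at least $c/\sqrt n$. For a list of exactly $n-2$ observations, the same conclusions therefore fail with probability at most $Cn^{-9/2}$.

It remains to handle the dependence of $\gamma$ on the list. For $s<t$, put $\gamma_{st}=\min\{n^{-1/2},|Y_s-Y_t|/(3G)\}$ if $Y_s\ne Y_t$, and $\gamma_{st}=n^{-1/2}$ otherwise. Then $\gamma=\gamma_{st}$ for some pair. For each pair, condition on $Y_s,Y_t$ and apply the preceding bound to the other $n-2$ observations, with $\phi=1$ and $\phi=\phi_{\gamma_{st}}$. Restoring the two observations changes $R(\phi)$ by at most $4B\tau/n$, since frequent values still contribute zero. A union bound over the pairs proves (9).

*2) The test.* Given the list, $\widehat\mu$ is an average of $n$ independent variables in $[-B,B]$ with mean $R(1)$. By Hoeffding's inequality, it is within $n^{-1/4}/4$ of this mean, except with probability $2\exp(-n^{1/4}/1152)$.

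Let $\mathcal E$ be the intersection of this event with (9). Then $\mathbb P(\mathcal E^c)\le Cn^{-2}$, and $|\widehat\mu-\bar R(1)|\le n^{-1/4}/2$ on $\mathcal E$. Together with (8), this shows that on $\mathcal E$,
$$\bar R(1)\le Ce_n\ \text{ if step 3 is used},\qquad n^{-1/4}\le Ce_n\ \text{ if step 4 is used}.\tag{10}$$

*3) False matches.* Let $Q$ be the conditional probability, given the list, that the distance from $Y$ to the list lies in $(0,\Delta)$. We show that
$$\mathbb EQ^2\le16/n^2.\tag{11}$$

Take $n+2$ independent copies of $Y$. The *gap* of a collection is the smallest distance between its distinct values. Call a pair of indices *special* if each of its two observations is at a positive distance from the other $n$ observations, smaller than the gap of those $n$ observations. Each pair is special with probability $\mathbb EQ^2$.

If all values are equal, there is no special pair. Otherwise, fix two values attaining the gap of the whole sample. Deleting a special pair increases the gap, so it removes every occurrence of one of these two values. Hence one index of the pair can be chosen in at most four ways.

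After this index is deleted, deleting the second index still increases the gap. The second index must therefore be the only occurrence of one of two fixed values attaining the remaining gap. This leaves at most two choices. There are thus at most eight special pairs, so $\binom{n+2}2\mathbb EQ^2\le8$, which proves (11).

*4) Error of step 3.* Condition on the first two steps, and suppose that $\mathcal E$ holds and step 3 is used. The terms $\Phi_tz_t/\gamma$ are i.i.d. and bounded by $2BG$. Compare such a term with
$$\big(1-r(\nu(Y))\big)\,\Phi\,\frac{f(\bar a+\gamma\Phi,S)-Y}{\gamma}.\tag{12}$$
If $Y$ is listed, the observation is matched to $Y$, and the two terms agree. If $Y$ is not listed, then (12) is zero, and a match requires $Y$ to be within $2G\gamma<\Delta$ of the list. The two means therefore differ by at most $2BGQ$.

The mean of (12) is
$$\frac{F(\bar a+\gamma)-F(\bar a-\gamma)}{2\gamma}-GR(\phi_\gamma).$$
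By (7)–(10), the conditional bias of $\widehat g_i$ is at most
$$2\alpha_1n^{-1/2}+G(\bar R(1)+\xi)+2BGQ\le Ce_n+2BGQ.$$
If $Y$ is frequent, the term has absolute value at most $G$. The conditional variance of $\widehat g_i$ is therefore at most
$$\frac{G^2(1+4B^2\ell)}{n}\le C\Big(\frac1n+\xi^2\Big)\le Ce_n^2.$$
Since $B^2\,\mathbb EQ^2\le C/n$ by (11), this case contributes at most $Ce_n^2$ to the mean squared error.

*5) Remaining cases.* Step 4 has bias at most $2\alpha_1n^{-1/4}$ and variance at most $G^2n^{-1/2}$. By (10), its mean squared error on $\mathcal E$ is at most $Ce_n^2$. The event $\mathcal E^c$ contributes at most $Cn^{1/2}n^{-2}\le Ce_n^2$.

Finally, $|\widehat a_i-a_i|\le2n^{-1/2}$ in steps 1–3, and $|\widehat a_i-a_i|\le2n^{-1/4}$ in step 4. The second claim follows from (10) and the bound on $\mathbb P(\mathcal E^c)$. ∎

### C. Proof of Theorem 1

By (1), $e_x$ is nonincreasing and $x^2e_x$ is nondecreasing. Hence
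$$e_x\le\max\{1,(y/x)^2\}\,e_y\qquad\text{for all }x,y\ge3.\tag{13}$$

A1 gives $\|\nabla F(\boldsymbol a)\|\le N\alpha_1\|\boldsymbol a-\boldsymbol a^*\|$. Therefore
$$\|\boldsymbol a+\beta\nabla F(\boldsymbol a)-\boldsymbol a^*\|^2\le\Big(1-\frac{\alpha_2^2}{(N\alpha_1)^2}\Big)\|\boldsymbol a-\boldsymbol a^*\|^2\le\lambda^2\|\boldsymbol a-\boldsymbol a^*\|^2.$$

Let $\rho_j=(\mathbb E\|\boldsymbol a_j-\boldsymbol a^*\|^2)^{1/2}$. Projection does not increase the distance to $\boldsymbol a^*$, so Lemma 2 and Minkowski's inequality give
$$\rho_{j+1}\le\lambda\rho_j+Ce_{n_j}.$$
By (13), $e_{n_l}\le4\lambda^{-(j-l)/2}e_{n_j}$ for $l\le j$. Also $\rho_0\le Ce_{n_0}$. It follows that
$$\rho_j\le Ce_{n_j}\sum_{l\ge0}\lambda^{l/2}\le Ce_{n_j}.$$

If timeslot $k$ lies in epoch $j$, the second claim of Lemma 2 gives $D_k\le Ce_{n_j}^2$. Moreover, $k\le3N\sum_{l\le j}n_l\le Cn_j$. By (13), $e_{n_j}\le Ce_k$, which proves the theorem. ∎

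### D. Proof of Theorem 2

A timeslot gives an observation with probability $p$, independently of the state, the sampled index and the perturbation. The observations are those of the function $Nu_j(\boldsymbol a,S)$ with extended state $(S,j)$. This function has mean $F$, is $G$-Lipschitz, and is bounded by $G$. The extended state has point probabilities $\pi(s)/N$, so its parameter in (1) is at most $N\mu_n$.

By the Chernoff bound, a block has fewer than $n$ observations with probability at most $e^{-n/4}$. Such failures add at most $Ce^{-n/4}\le Ce_n^2$ to the mean squared error. Hence both conclusions of Lemma 2 remain valid. Appendix C now applies, with $pk\le Cn_j$ for a timeslot $k$ in epoch $j$. ∎

### E. Proof of Lemma 3

Let $X=J/11$ and $x_l=X\sin^2(l\pi/(2J))$ for $0\le l\le J$. Put $\omega_0=\omega_J=1/2$, and $\omega_l=1$ otherwise.

Every polynomial $U$ of degree less than $J$ satisfies $\sum_{l=0}^J(-1)^l\omega_lU(x_l)=0$. Indeed, $U(x_l)$ is a linear combination of $\cos(il\pi/J)$ with $0\le i<J$, and $\sum_{l=0}^{2J-1}(-1)^l\cos(il\pi/J)=0$ for these $i$. Taking $U(x)=x^{j-1}$ gives
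$$\sum_{l=1}^J(-1)^{l+1}\omega_lx_l^{j-1}=\tfrac12\mathbf 1\{j=1\},\qquad1\le j\le J.\tag{14}$$

For $1\le l\le J$, let $(x,g)=(x_l,(-1)^{l+1})$ with probability $2\epsilon\omega_l/x_l$. Since $x_l\ge Xl^2/J^2$, these probabilities sum to at most $38J\epsilon\le1/2$. With the remaining probability, let $x=1$ and let $g$ be a uniform sign.

Then $\mathbb Ex\le1+2\epsilon J\le2$ and $q\ge1/(2e)$. By (14), $\mathbb E[gx]=\epsilon$ and $\mathbb E[gx^l]=0$ for $2\le l\le J$. For all $l\ge1$ we have $|\mathbb E[gx^l]|\le X^l$. Expanding the exponential gives
$$\epsilon_j=\sum_{l\ge j}\frac{(-1)^{l-j}\,\mathbb E[gx^l]}{j!\,(l-j)!}.$$
The left side of (4) is therefore at most
$$\sum_{l>J}\frac{(2X)^l}{l!}\le\sum_{l>J}\Big(\frac{2eX}{l}\Big)^l\le2^{-J}\le k^{-2}.\qquad∎$$

### F. Proof of Lemma 4

By scaling the utilities, we may assume $\alpha_2=1$ and $L,\alpha_1\ge3$. Every $o(1)$ below tends to zero with $k$, uniformly in the other parameters.

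*1) A random problem.* Apply Lemma 3 with $\epsilon=k\delta/M$. By (5), $k^{-2}\le\epsilon\le1/(76J)$. Hence (4) gives $M|\epsilon_1|\le2k\delta$.

Define $\mathrm{sat}(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$, with $0\le\mathrm{sat}'\le2$ and $|\mathrm{sat}''|\le6$. Let $\psi(a)=\zeta h\tanh(a/h)$. Then
$$\psi(0)=0,\quad\psi'(0)=\zeta,\quad|\psi|\le\zeta h,\quad|\psi'|\le\zeta,\quad|\psi''|\le\zeta/h.$$

Draw a uniform sign $\theta$. Independently, draw a Poisson number, with mean $M$, of *light* states. Each light state $s$ has an independent pair $(x_s,g_s)$ from Lemma 3 and an independent offset $b_s$ uniform on $[-1,2]$. Its weight is $x_s$, and its response is
$$v_s(a)=\mathrm{sat}\big(b_s+\theta g_s\psi(a)\big).$$
Add two *heavy* states, each of weight $k$, with constant responses $0$ and $1$. State probabilities are the weights divided by $Z=2k+\sum_sx_s$. Here and below, sums over $s$ run over light states. The utilities are
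$$u_1(\boldsymbol a,s)=-a_1^2+\tfrac1{13}v_s(a_1),\qquad u_i(\boldsymbol a,s)=-a_i^2\quad(i\ge2).$$
They satisfy A2. If $\zeta\le h$, then $|v_s''|\le6\zeta^2+2\zeta/h\le8$, which gives (6).

*2) The maximizer.* We have $F(\boldsymbol a)=-\|\boldsymbol a\|^2+H(\psi(a_1))/13$, where
$$H(t)=\frac1Z\Big(k+\sum_sx_s\,\mathrm{sat}(b_s+\theta g_st)\Big).$$
The compound Poisson variable $W=\sum_sx_sg_s\,\mathrm{sat}'(b_s)$ has mean $M\epsilon/3=k\delta/3$ and variance at most $8MJ$. By (5), $(k\delta)^2\ge Mk^{1/4}$. The sum $\sum_sx_s$ has mean at most $k/2$ and variance at most $2MJ$. By Chebyshev's inequality, the event
$$\mathcal G=\{\text{there are at most }m\text{ states},\quad Z\le3k,\quad k\delta/6\le W\le k\delta/2\}$$
has probability $1-o(1)$.

On $\mathcal G$, we have $\theta H'(0)=W/Z\in[\delta/18,\delta/4]$. Since $|H''|\le6$,
$$|(H\circ\psi)''|\le6\zeta^2+\Big(\frac\delta4+6\zeta h\Big)\frac\zeta h\le13 .$$
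The Hessian of $F$ is thus diagonal, with entries in $[-3,-1]$. Also $F_1'(\boldsymbol 0)=\zeta H'(0)/13$. It follows that on $\mathcal G$ the problem belongs to $\mathcal P_m$, and
$$\frac{\zeta\delta}{702}\le\theta a_1^*\le\frac{\zeta\delta}{52}.\tag{15}$$

*3) Generating the states.* Let each state be visited at the points of an independent Poisson process on $[0,\infty)$ whose rate is its weight. Given the problem, the successive visits are i.i.d. with the required law. With probability $1-o(1)$, at least $k$ visits occur in $[0,1]$. We run the algorithm on the visits in $[0,1]$, stopping after at most $k$ of them.

Call a light state *repeated* if it is visited at least twice in $[0,1]$, and *single* if it is visited exactly once. Give a central observer the following side information in advance:

- the visit times, the offset $b_s$ and the sign $\theta g_s$ of every repeated state;
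- the times of all other visits in $[0,1]$, which we call *ordinary* visits;
- in the labeled model only, whether each ordinary visit belongs to the first heavy state, the second heavy state, or a single state.

In the labeled model, this information determines all the labels.

Fix $\theta$. By the marking theorem, the records of the repeated states form a Poisson process that is independent of the ordinary visits. Given the number of visits and the sign in a record, the law of its times and offset does not depend on $\theta$. By (4), the two intensity measures differ in total mass by
$$2M\sum_{j\ge2}|\epsilon_j|\le2Mk^{-2}=o(1).$$
The two processes can therefore be coupled to agree with probability $1-o(1)$.

The ordinary visits form a Poisson process of rate $2k+Mq$ with i.i.d. marks. The three types have rates $k$, $k$ and $Mq$, none of which depends on $\theta$. For a single state, the sign $\theta g_s$ has mean $\theta\epsilon_1/q$, and the offset is independent and uniform. Consequently, the two laws of the side information are at total variation distance $o(1)$.

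*4) Information in the observations.* Condition on the side information, the random choices of the algorithm, and the past. The next action is then fixed, and observing the utilities is equivalent to observing the response. At a repeated state, the response is already known.

At a single state, for either sign, $b_s+\theta g_s\psi$ has density $1/3$ on $(0,1)$, where $\psi$ is evaluated at the current action. The part of the law of the response on $(0,1)$ thus does not depend on $\theta$. Only the masses at $1$ and $0$ do. We bound each conditional Kullback–Leibler divergence by the corresponding $\chi^2$ divergence.

In the hidden-state model, these two masses at an ordinary visit are
$$\frac{k+M(q\pm\theta\epsilon_1\psi)/3}{2k+Mq}\ \ge\ \frac{k}{2k+Mq}.$$
The divergence for one visit is at most
$$\frac{2\,(2M\epsilon_1\psi/3)^2}{k(2k+Mq)}\le2(\delta\zeta h)^2 .$$
By the chain rule, the total is at most $2k(\delta\zeta h)^2$.

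In the labeled model, only single states contribute. Their two masses are $(1\pm\theta\epsilon_1\psi/q)/3\ge1/6$, so each contributes at most $\frac{16}3(\epsilon_1\zeta h/q)^2$. Their expected number is $Mq$. The expected total is therefore at most
$$\frac{16M\epsilon_1^2(\zeta h)^2}{3q}\le120\,\frac{k^2}{M}(\delta\zeta h)^2 .$$

In both models, (5) bounds the expected conditional divergence by $120/256<1/2$. By the inequalities of Pinsker and Jensen, the two laws of all the observer's information are at total variation distance at most $1/2+o(1)$.

*5) Conclusion.* The last bound implies $\mathbb P(\theta\widehat a_{1,k}\le0)\ge1/4-o(1)$ for every algorithm. For large $k$, this event and $\mathcal G$ occur together with probability at least $1/5$. The event $\mathcal G$ is determined by the draw of the problem. By (15), some problem in $\mathcal P_m$ therefore has
$$D_k\ge\frac15\Big(\frac{\zeta\delta}{702}\Big)^2.\qquad∎$$

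### G. Proof of Theorems 3, 4 and 5

*1) The term $1/k$.* Normalize $\alpha_2=1$. Let $S\in\{-1,1\}$ with $\mathbb P(S=1)=\vartheta$, and take $u_1=-a_1^2+Sa_1$ and $u_i=-a_i^2$ for $i\ge2$. This problem lies in $\mathcal P_2$, satisfies (6), and has $a_1^*=\vartheta-1/2$.

Let $\vartheta$ be uniform on $[0,1]$. Even if $S_1,\dots,S_k$ are revealed, its mean posterior variance is $1/(6(k+2))$. Thus every algorithm satisfies
$$\mathbb E_\vartheta D_k\ge\frac1{6(k+2)}\qquad\text{for all }k.\tag{16}$$
This proves all three lower bounds when $k$ is bounded or $m<\sqrt k$.

*2) The other lower bounds.* Let $k$ be large and $m\ge\sqrt k$, and put $\delta_0=M/(76Jk)$. Since $\sqrt k/4\le M\le k/4$, in both models
$$\min\{\delta_0,\ K^{-1/4}/4\}\ge\sqrt M\,k^{-7/8}.$$

For Theorems 3 and 4, take $\zeta=1$ and $h=\delta=\min\{\delta_0,K^{-1/4}/4\}$. Then (5) holds, and Lemma 4 gives an error of at least
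$$c\min\Big\{\Big(\frac{\min\{m,k\}}{k\ln k}\Big)^2,\ K^{-1/2}\Big\}.$$
Here $K^{-1/2}=k^{-1/2}$ with hidden states, and $K^{-1/2}\asymp\min\{\sqrt m/k,k^{-1/2}\}$ with labels. If $m>k$, the first term is $(\ln k)^{-2}$ and does not attain the minimum. Together with (16), this proves both lower bounds.

For Theorem 5, take $\delta=\delta_0$ and $\zeta=h$, with $h^2=\min\{1/2,\,1/(16\delta_0\sqrt k)\}$. Lemma 4 gives a problem satisfying (6) with error at least $c\min\{\delta_0^2,\delta_0/\sqrt k\}$. Since $\delta_0^2+1/k\ge2\delta_0/\sqrt k$, combining this with (16) gives the stated bound.

*3) Upper bounds.* Theorem 1 and (2) give the upper bound in Theorem 3 and the "if" part of Theorem 5.

For Theorem 4, put $\gamma=m^{1/4}n^{-1/2}$. In epochs where $\gamma\le\min\{m/(n\ln n),n^{-1/4}\}$, replace Algorithm 1 by the following procedure. Node $i$ performs $(1-\gamma)a_i+\gamma\Phi_t$ for $n$ timeslots. It lets $z_t$ be the current observation minus the latest earlier observation of the same state in this block. If there is none, it subtracts zero. It returns $\widehat g_i=\sum_t\Phi_tz_t/(n\gamma)$.

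The subtracted value is determined by the past and the current state, so it is independent of $\Phi_t$. Hence, given the past, every $\Phi_tz_t/\gamma$ has the same deterministic mean, which is within $2\alpha_1\gamma$ of $F_i'(\boldsymbol a)$. Moreover, $|z_t|\le2G\gamma$ except in at most $m$ timeslots, where $|z_t|\le G$. By orthogonality of martingale differences,
$$\mathbb E(\widehat g_i-F_i'(\boldsymbol a))^2\le4\alpha_1^2\gamma^2+\frac{4G^2}{n}+\frac{mG^2}{n^2\gamma^2}\le C\frac{\sqrt m}{n}.$$

Thus both conclusions of Lemma 2 hold in every epoch with $e_n$ replaced by
$$n^{-1/2}+\min\Big\{\frac m{n\ln n},\ m^{1/4}n^{-1/2},\ n^{-1/4}\Big\}.$$
This function also satisfies (13), so Appendix C gives the upper bound. ∎

### H. Proof of Theorem 6

Integrating along the segment from $\boldsymbol a^*$ to $\boldsymbol a$ and using A1 gives
$$\frac{\alpha_2}2\|\boldsymbol a-\boldsymbol a^*\|^2\le F(\boldsymbol a^*)-F(\boldsymbol a)\le\frac{N\alpha_1}2\|\boldsymbol a-\boldsymbol a^*\|^2 .$$
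Hence $\mathrm{Reg}_T\asymp\sum_{k\le T}D_k$. Put $k_m=(m/\ln m)^{4/3}$. Then $k_m>3$ and $\frac23\ln m\le\ln k_m\le\frac83\ln m$.

For the upper bound, sum the bound of Theorem 1, using (2). The terms $1/k$ contribute $O(\ln T)$. The other terms with $k\le k_m$ contribute $O(\sqrt{\min\{T,k_m\}})$. If $T>k_m$, the remaining terms contribute at most
$$C\sum_{k>k_m}\frac{m^2}{k^2\ln^2k}\le C\frac{m^2}{k_m\ln^2m}=C\sqrt{k_m}.$$

For the lower bound, the prior in (16) does not depend on $k$. Summing (16) gives a worst-case regret of at least $c\ln T$.

Next, let $n=\lfloor\min\{T,k_m\}\rfloor$. The average of the first $n$ actions is an estimate available at timeslot $n$. By convexity, its mean squared error is at most $C\,\mathrm{Reg}_T/n$. Since $n^{3/4}\ln n\le3m$, Theorem 3 shows that this error is at least $c/\sqrt n$ on some problem in $\mathcal P_m$. On that problem, $\mathrm{Reg}_T\ge c\sqrt n$. Combining the two lower bounds proves the theorem. ∎
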